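\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sh}{\hat S}
\newcommand{\Sav}{\hat S^{\mathrm{av}}}
\newcommand{\piav}{\Pi^{\mathrm{av}}_B}
\newcommand{\pisim}{\Pi^{\mathrm{sim}}_B}

\begin{document}

\title{On Block Stability Selection under Strong Mixing:\\ A Sharp Threshold at Half the Log-Alphabet Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block pair averaging reduces the false selections of any base selector on a geometrically $\beta$-mixing series of length $T$, using blocks of length $O(\log T)$. We determine how far this guarantee extends to strong ($\alpha$) mixing. For stationary series with $N$ possible values and $\alpha(n)\le C_0e^{-cn}$, the critical rate is $c=\frac12\log N$. Above it, logarithmic blocks still suffice. Below it, for a suitable fixed $C_0$ and whenever the blocks are long enough and numerous enough, there are a series (depending on the block length) and a selector for which averaging removes almost no false selections. For high-dimensional series with unrestricted values and sufficiently many blocks, no rate of $\alpha$- or $\rho$-mixing is enough, even when the base selector is the lasso with a fixed penalty.
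\end{abstract}

\section{Introduction}

Stability selection runs a base selector on many halves of a sample and keeps the predictors that are chosen often. Its error control rests on one fact: disjoint halves of an independent sample are independent, so they seldom make the same mistake. Nothing is assumed about the selector.

\citet{bijral} carried this argument over to time series. His block pair average (BPA) cuts the series into blocks, discards every second block, and splits the rest at random into two halves. For a $\beta$-mixing series the retained blocks are nearly independent, and under geometric $\beta$-mixing their length need only be logarithmic in the sample size.

Much of the theory of block resampling is stated under the weaker condition of $\alpha$-mixing, so it is natural to ask whether BPA needs more. The difficulty is specific to its design. Strong mixing compares a past with a future, whereas the two halves used by BPA are interleaved. We show that almost all such halves can contain one and the same random message, although past and future are nearly independent across every gap. For a finite alphabet we find the exponential rate at which this becomes possible.

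\subsection{Contribution}

Consider stationary series with $N$ values and $\alpha(n)\le C_0e^{-cn}$. Theorem~\ref{thm:main} shows that the worst-case behaviour of BPA changes abruptly at $c=\frac12\log N$. For larger $c$, blocks of length $O(\log T)$ recover the error bound for independent data, up to a vanishing term. For smaller $c$ and a suitable fixed $C_0$, no block length $a$ with $a\to\infty$ and $a/T\to0$ gives any worst-case reduction in false selections. Thus even blocks of length $T/\log T$ fail, and they fail for binary series. The positive half is a short consequence of known inequalities. The matching construction is our main result.

The selector in that construction is designed for the purpose. Theorem~\ref{thm:lasso} shows that if the number of predictors may be very large, the same failure occurs for the lasso with a fixed penalty, at any prescribed rate of $\rho$-mixing.

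\subsection{Related Work}

Stability selection is due to \citet{mb}, and complementary pairs to \citet{ss}. \citet{sun} give recent limits on the reproducibility of bagged selectors for independent observations. The analysis of \citet{bijral} combines the argument of \citet{ss} with the independent blocks of \citet{yu}. Related uses of subsamples of a time series include sample splitting \citep{lunde} and knockoffs \citep{chi}.

It is known that mixing between past and future need not control interlaced sets; see \citet[Sections 2.3 and 2.6]{bradley05}. The closest examples are the bilaterally deterministic sequences, which are determined by their remote past and future together. \citet{bradley86} built a real-valued one that is $\rho$-mixing arbitrarily fast, and \citet{bds} built a finite-state one that is $\alpha$-mixing. In our problem the information must be recoverable from a random quarter of a finite sample, and the rate must be optimal for the alphabet. We know of no earlier result that locates this rate.

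Several ingredients are borrowed. The comparison of $\alpha$ and $\beta$ for a finitely valued variable is due to \citet{bradley83}. Hiding a bit from two parties by a random function of both inputs is the idea of the two-source extractors of \citet{cg}. We separate random points by Mat\'ern's thinning, and we reduce the alphabet using a theorem of \citet{hl}.

\section{Preliminaries}

Stationary means strictly stationary, logarithms are natural, and $[p]=\{1,\dots,p\}$. For a stationary series $(Z_t)_{t\in\ZZ}$ and $n\ge1$, let
\[
\alpha(n)=\sup\bigl\{|\PP(F\cap G)-\PP(F)\PP(G)|:\ F\in\sigma(Z_t,t\le0),\ G\in\sigma(Z_t,t\ge n)\bigr\}.
\]
Let $\rho(n)$ be the maximal correlation between the same two $\sigma$-fields, so that $4\alpha(n)\le\rho(n)$. The series is \emph{finitely dependent} if $\alpha(n)=0$ for some $n$.

Besides textbook results we use two facts.
\begin{itemize}
\item[(F1)] For every $\ell\ge2$ there is a stationary, finitely dependent random subset of $\ZZ$, unbounded in both directions, whose consecutive points are $\ell$ or $\ell+1$ apart. Indeed, by Corollary 6 of \citet{hl}, every non-lattice shift of finite type supports a stationary finitely dependent process. This shift is non-lattice because $\ell$ and $\ell+1$ are coprime.
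\item[(F2)] If the pairs $(X_i,X_i')$ are independent, the maximal correlation between $(X_i)_i$ and $(X'_i)_i$ is the supremum of the maximal correlations of the pairs. This is the Cs\'aki--Fischer theorem; see \citet[Section 5]{bradley05}.
\end{itemize}

\section{Stable Predictor Selection}

Let $T=2\mu a$ with $\mu$ even. The odd blocks are $O_j=\{2(j-1)a+1,\dots,(2j-1)a\}$ for $1\le j\le\mu$. A \emph{half-sample} $A$ is the union of $\mu/2$ odd blocks, chosen uniformly and independently of the series. We write $Z_A$ for its observations, listed in time order without their time indices. A \emph{selector} $\Sh$ maps such a list to a subset of $[p]$, possibly using fresh randomness on each run.

\subsection{Definitions}

\begin{definition}[\citealp{bijral}]
Let $A_1,A_3,\dots,A_{2B-1}$ be independent half-samples, and let $A_{2i}$ consist of the odd blocks not in $A_{2i-1}$. Put
\[
\piav(k)=\frac1{2B}\sum_{i=1}^{2B}\one\{k\in\Sh(Z_{A_i})\},\qquad
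\pisim(k)=\frac1B\sum_{i=1}^B\one\{k\in\Sh(Z_{A_{2i-1}})\cap\Sh(Z_{A_{2i}})\}.
\]
For $\phi\in(\frac12,1)$, BPA returns $\Sav=\{k:\piav(k)\ge\phi\}$.
\end{definition}

\begin{definition}
The selection probability of $k$ is $p_k=\PP(k\in\Sh(Z_A))$. The set of low-probability predictors is $L_\theta=\{k:p_k\le\theta\}$, and a selection from $L_\theta$ is counted as false.
\end{definition}

We abbreviate $\Sh(Z_A)$ to $\Sh$. For independent observations, \citet{ss} prove
\begin{equation}\label{eq:ss}
\E|\Sav\cap L_\theta|\le\frac{\theta}{2\phi-1}\,\E|\Sh\cap L_\theta|.
\end{equation}
The false selection bound in Theorem 1 of \citet{bijral} has the same form, with another constant depending on $\phi$ and $B$. It assumes $\beta$-mixing, long enough blocks, a lower bound $p_k\ge p_0/p$, and unimodality of the law of $\pisim(k)$. In both bounds the gain over the base selector is a factor of order $\theta$.

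\subsection{Assumptions}

We replace geometric $\beta$-mixing by the following condition.

\medskip\noindent
\textbf{Assumption $\mathrm{M}(N,c,C_0)$}: The series is stationary, takes at most $N$ values, and satisfies $\alpha(n)\le C_0e^{-cn}$ for all $n\ge1$.

\section{Block Pair Averaging under Strong Mixing - Analysis}

Below, $S^*$ denotes a random set defined jointly with the series, before the half-samples are drawn.

\begin{theorem}\label{thm:main}
Let $N\ge2$ and $c_N=\frac12\log N$.
\begin{enumerate}
\item[(a)] Let $c>c_N$. Under $\mathrm{M}(N,c,C_0)$, for every selector and all $B,\phi,\theta$,
\[
\E|\Sav\cap L_\theta|\le\frac{\theta\,\E|\Sh\cap L_\theta|+5C_0\,pT\,e^{-(c-c_N)a}}{2\phi-1}.
\]
\item[(b)] Let $0<c<c_N$. There is $C_0=C_0(N,c)$ such that, for all integers $1\le q\le p$ and all $\varepsilon\in(0,1)$, there are $a_0,\mu_0$ with the following property. For each $a\ge a_0$ there are a series satisfying $\mathrm{M}(N,c,C_0)$ and a uniformly distributed $q$-subset $S^*$ of $[p]$ such that, for each even $\mu\ge\mu_0$, some deterministic selector that always returns $q$ predictors satisfies
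\begin{equation}\label{eq:agree}
\PP(\Sh\ne S^*)\le\varepsilon,\qquad \PP(\Sav\ne S^*)\le\frac{\varepsilon}{1-\phi}\quad\text{for all }B,\phi.
\end{equation}
In particular, with $\theta=q/p+\varepsilon$ we have $L_\theta=[p]$ and
\[
\E|\Sav\cap L_\theta|\ge\Bigl(1-\frac{\varepsilon}{1-\phi}\Bigr)\E|\Sh\cap L_\theta|.
\]
\end{enumerate}
\end{theorem}

\begin{enumerate}
\item \emph{Remark 1.} In (a), the extra term is at most $5C_0/T$ once $a\ge\log(pT^2)/(c-c_N)$. In (b), $\theta$ can be arbitrarily small, and the failure covers every block length from $a_0$ to $T/(2\mu_0)$.
\item \emph{Remark 2.} The series in (b) depends on $a$, but $N$, $c$ and $C_0$ do not. The theorem therefore concerns guarantees that are uniform over the mixing class, as finite-sample bounds are. It does not give one series that fails for all $a$, and it does not cover $c=c_N$.
\item \emph{Remark 3.} The side assumptions of \citet{bijral} do not restore a gain of order $\theta$. Fix $B$, a threshold with $2B\phi\in\ZZ$, and $3\le q\le p$. For $c<c_N$ and all large $a,\mu$, there are a series in the same class and a randomized selector such that $1/p\le p_k\le q/p$ and $\pisim(k)$ is unimodal for every $k$, and yet $\E|\Sav|\ge2(1-\phi)\E|\Sh|$. The proof is in Section~\ref{sec:finish}.
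\item \emph{Remark 4.} Interleaving is the cause of the failure. Run a selector on two intervals of equal length at distance $n$. If each run selects $k$ with probability $\pi$, then both do with probability at most $\pi^2+\alpha(n)$, for any alphabet.
\end{enumerate}

For data $Z_t=(x_t,y_t)$, the lasso selector returns the support of a minimizer of
\[
\tfrac12\sum_{t\in A}(y_t-x_t^\top b)^2+\lambda\|b\|_1 .
\]
If there are several minimizers, it chooses uniformly among their supports of smallest size.

\begin{theorem}\label{thm:lasso}
For $q>0$ and $\varepsilon\in(0,1)$ there is $\mu_0$ with the following property. Fix an even $\mu\ge\mu_0$, any $a\ge1$, and any positive numbers $r_1,r_2,\dots$. For all sufficiently large $p$ there are a stationary series $(x_t,y_t)\in\mathbb{R}^p\times\{\pm1\}$, a nonrandom $\lambda>0$, and a random set $S^*$ such that:
\begin{enumerate}
\item[(i)] $\rho(n)\le r_n$ for all $n\ge1$, and $x_t$ is independent of $y_t$;
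\item[(ii)] the lasso has $p_k\le T/p$ for every $k$;
\item[(iii)] the lasso satisfies \eqref{eq:agree}, and the law of $|S^*|$ is within $\varepsilon$ of $\mathrm{Poisson}(q)$ in total variation.
\end{enumerate}
\end{theorem}

With $\theta=T/p$, the right side of \eqref{eq:ss} tends to zero as $p\to\infty$, while BPA returns about $q$ noise predictors. The dimension is very large here, and the penalty is fixed rather than tuned on the full series.

\section{Conclusion}

For $N$-valued series, geometric $\beta$-mixing can be weakened to geometric $\alpha$-mixing in the analysis of BPA when the rate exceeds $\frac12\log N$. Below that rate there is no uniform guarantee for arbitrary selectors with many long blocks, and in unrestricted dimension no rate gives one. The critical rate itself remains open, as does the existence of a single finite-state series that is exponentially $\alpha$-mixing and defeats all large block lengths.

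\section{Appendix}

The second inequality in \eqref{eq:agree} always follows from the first. The fraction of the $2B$ runs that do not return $S^*$ has mean at most $\varepsilon$. When this fraction is at most $1-\phi$, which is less than $\phi$, we have $\Sav=S^*$. Markov's inequality gives the claim.

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $X$ be the data in one odd block, let $\mathcal G$ be generated by the earlier odd blocks, and put $\delta_x=\PP(X=x\mid\mathcal G)-\PP(X=x)$. For any signs $s_x$, the quantity $\E|\sum_xs_x\delta_x|$ is a covariance of two $\pm1$ variables separated by at least $a$ steps. It is therefore at most $4\alpha(a)$. Average over random signs, and use the Cauchy--Schwarz inequality and Khintchine's inequality with constant $\sqrt2$. Since $X$ has at most $N^a$ values,
\[
\tfrac12\E\sum_x|\delta_x|\le\tfrac12N^{a/2}\,\E\Bigl(\sum_x\delta_x^2\Bigr)^{1/2}\le\sqrt{8N^a}\,\alpha(a).
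\]
This is the bound of \citet{bradley83}. Decoupling the blocks one at a time, their joint law is within
\[
\Delta=\mu\sqrt{8N^a}\,\alpha(a)\le\sqrt2\,C_0Te^{-(c-c_N)a}
\]
in total variation of the law of independent, identically distributed blocks.

Let $\tilde p_k$ be the selection probability under the latter law, so that $\tilde p_k^2\le p_k^2+2\Delta$. Under that law $\pisim(k)$ has mean $\tilde p_k^2$. Since $\pisim(k)\ge2\piav(k)-1$, Markov's inequality gives
\[
\PP(k\in\Sav)\le\frac{\tilde p_k^2}{2\phi-1}+\Delta\le\frac{p_k^2+3\Delta}{2\phi-1}.
\]
Summing over $k\in L_\theta$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

We prove that almost all half-samples can read a common random label.

\begin{proposition}\label{prop:label}
Let $0<c<c_N$. There is $C_0=C_0(N,c)$ such that, for every law on a finite set of labels and every $\varepsilon\in(0,1)$, there are $a_0,\mu_0$ with the following property. For each $a\ge a_0$ there are a series satisfying $\mathrm{M}(N,c,C_0)$ and a random label $\sigma^*$ with the given law such that, for each even $\mu\ge\mu_0$, some label-valued function $\Psi$ satisfies $\PP(\Psi(Z_A)\ne\sigma^*)\le\varepsilon$.
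\end{proposition}

We first build a series $W$ on a large alphabet. Around sparse random times we plant parity checks that spell a label, with one copy for each shape that a half-sample is likely to contain. A gap that hides a parity bit of a check erases that check exactly. If a gap of length $n$ falls between two of its parity bits, the check is masked by a random function of nearly $n$ letters on each side. The square-root cancellation in this function produces the factor $\frac12$ in $c_N$.

\subsubsection{The series on a large alphabet}

Fix $\gamma\in(0,1)$, $\eta\in(0,\frac14]$, and integers $Q\ge64$ and $K\ge2$. Encode the labels as strings of $b_0$ bits. Let $w$ be a large integer, and put $R=Kw$ and $b=\lfloor\sqrt w\rfloor$. All intervals are intervals of integers.

For $-2K\le i<2K$, \emph{cell} $i$ is $[iw,(i+1)w)$. The \emph{left zone} is $[-2R,-R)$ and the \emph{right zone} is $[R,2R)$. For a set $P$ of cells, let
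\[
\kappa^-(i)=\#\{l\in P:l\le i,\ l<-K\},\qquad \kappa^+(i)=\#\{l\in P:l\ge i,\ l\ge K\}.
\]
Call $P$ a \emph{template} if it has at least two cells in each zone and, whenever $i<i'$ are consecutive elements of $P$ with $i'-i\ge2$,
\begin{equation}\label{eq:template}
\min\{\kappa^-(i),\kappa^+(i')\}-1\ge\gamma(i'-i).
\end{equation}

Give each template $b$ \emph{test checks} and $b_0$ \emph{label checks}, and number all checks $j=1,\dots,m$. For large $w$ we have $m\le2^{4K}(b+b_0)\le w/2$. If check $j$ belongs to $P$, its \emph{pads} are the points of
\[
V_j=\{iw+\lfloor w/4\rfloor+j:\ i\in P\}.
\]
Its \emph{support} $U_j$ is the union of the cells of $P$, intersected with $[\min V_j,\max V_j]$. Thus $U_j$ contains all of each cell of $P$ other than the first and last, and at least $w/4$ consecutive points of each of those two. Each check also has a \emph{table} $H_j:[Q]^{U_j}\to\{0,1\}$, to be chosen below.

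The letters of $W$ are $W_t=(D_t,Y_t)\in[Q]\times\{0,1\}^4$, with the four bits of $Y_t$ indexed by $-2,-1,0,1$. The value of check $j$ at time $t$ is
\begin{equation}\label{eq:check}
H_j\bigl((D_{t+u})_{u\in U_j}\bigr)+\sum_{u\in V_j}Y_{t+u}\bigl(\lfloor u/R\rfloor\bigr)\pmod 2.
\end{equation}

Make each integer a \emph{seed} independently with probability $\eta/R$. A \emph{mark} is a seed with no other seed at distance at most $R$. Independently, take i.i.d.\ labels $\sigma_t$ with the given law and i.i.d.\ uniform letters $D_t$. Given all these, let the bits of $Y$ be fair and independent, subject to one \emph{constraint} $(t,j)$ for each mark $t$ and each check $j$. The constraints say that the test checks at $t$ are zero and that the label checks of every template at $t$ spell $\sigma_t$.

Different constraints use disjoint sets of bits. For the same mark, the pads differ modulo $w$. For different marks $t,t'$, the equality $t+u=t'+u'$ forces $|u-u'|>R$, and hence $\lfloor u/R\rfloor\ne\lfloor u'/R\rfloor$. The conditional law of $Y$ is therefore a product over disjoint finite groups of bits, each with a prescribed parity, and over the remaining free bits. So $W$ is well defined and stationary for any fixed tables.

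\subsubsection{Choice of the tables}

For a check $j$ and $s\in[-2R,2R)$, put
\[
I^-=U_j\cap[-2R,-R)\cap(-\infty,s],\qquad I^+=U_j\cap[R,2R)\cap(s,\infty).
\]
One of these sets is the whole part of $U_j$ in its zone, so $\max(|I^-|,|I^+|)\ge w$. Call the tables \emph{good} if
\begin{equation}\label{eq:good}
\Bigl|\E\Bigl[F(D_{I^-})\,G(D_{I^+})\prod_{i\in\mathcal J}(-1)^{H_i(D_{U_i})}\Bigr]\Bigr|\le2Q^{-\min(|I^-|,|I^+|)/2}
\end{equation}
for all $j$ and $s$, all sets of checks $\mathcal J\ni j$, all fixed values of $D$ outside $I^-\cup I^+$, and all functions $F,G$ bounded by $1$ in absolute value.

A \emph{placement} of a template assigns disjoint intervals of length $w$ to its cells, in order. It defines an increasing map $\pi$ on the union of the cells. We evaluate the checks of the template on the placement by replacing $t+u$ with $\pi(u)$ in \eqref{eq:check}. The placement is a \emph{match} if all its test checks are zero.

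Let $t^*$ be the first seed after $3R$. Put $\sigma^*=\sigma_{t^*}$, which has the given law. A placement is \emph{true} if $\pi(u)=t^*+u$ for all $u$. Define two events:
\begin{itemize}
\item[$E_1$:] $t^*\le R/\eta^2$, and $t^*$ is the only seed in $[-2R,t^*+4R]$;
\item[$E_2$:] every match contained in $[0,t^*+2R)$ is true.
\end{itemize}
On $E_1$ the point $t^*$ is a mark, so every true placement is a match whose label checks spell $\sigma^*$.

\begin{lemma}\label{lem:tables}
For all large $w$ there are good tables for which $\PP(E_1\cap E_2)\ge1-12\eta$.
\end{lemma}

\begin{proof}
Choose all table entries independently and uniformly. Fix $j,s,\mathcal J$ and the outside values in \eqref{eq:good}. Since $H_j$ reads all of $I^-\cup I^+$, the product in \eqref{eq:good} is an $M\times M'$ matrix of independent fair signs, where $M=Q^{|I^-|}$ and $M'=Q^{|I^+|}$. It suffices to consider $\pm1$-valued $F,G$, and replacing $F$ by $-F$ accounts for the absolute value. By Hoeffding's inequality, \eqref{eq:good} fails with probability at most
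\[
2^{M+M'}e^{-2\max(M,M')}\le(4/e^2)^{Q^w}.
\]
There are at most $4Rm2^mQ^{4R}=e^{O(w)}$ cases. So the tables are good with probability tending to one.

Next,
\[
\PP(E_1^c)\le(5R+1)\eta/R+4\eta+e^{-1/\eta+4\eta}\le11\eta .
\]
Let $R'=\lceil R/\eta^2\rceil+2R$. Except with probability $R'^2Q^{-\lfloor w/4\rfloor}$, the subwords of $D_{[0,R')}$ of length $\lfloor w/4\rfloor$ are all distinct. Condition on seeds, labels and letters $D$ for which this and $E_1$ hold. The law of $Y$ on $[0,t^*+2R)$ then depends on the tables only through the entries $H_j(D_{t^*+U_j})$.

Consider a placement in this interval that is not true. It moves some cell, and the support of each of its checks contains at least $w/4$ consecutive points of that cell. Each of its $b$ test checks therefore reads a table entry other than those just listed. These are $b$ independent fair bits, independent of $Y$ on the interval, so the placement is a match with probability $2^{-b}$. There are at most $(2R')^{4K}$ placements, which is polynomial in $w$. Hence $\PP(E_1\setminus E_2)\to0$ on average over the tables. By Markov's inequality, some good tables have $\PP(E_1\setminus E_2)\le\eta$.
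\end{proof}

\subsubsection{The mixing rate}

\begin{lemma}\label{lem:mix}
For good tables, $\alpha_W(n)\le(16/Q)^{\gamma n/2}$ for every $n\ge1$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be $\pm1$-valued functions of $W$ on $[-n',0]$ and $[n,n']$ respectively. By approximation with cylinder events, it suffices to prove $|\mathrm{Cov}(f,g)|\le4(16/Q)^{\gamma n/2}$.

\emph{Expansion.} Let $\mathcal M$ be generated by the seeds and labels, and let $\Gamma=[-n',0]\cup[n,n']$. Write $\chi_{t,j}=1$ if constraint $(t,j)$ is satisfied and $\chi_{t,j}=-1$ otherwise. A parity condition leaves every proper subset of its bits uniform. So, given $\mathcal M$, the pair $(D,Y_\Gamma)$ has density $\prod(1+\chi_{t,j})$ with respect to the uniform product law, where the product is over constraints with $t+V_j\subseteq\Gamma$.

Call such a constraint \emph{left} if all its pads are at most $0$, \emph{right} if all are at least $n$, and \emph{crossing} otherwise. Let $\Lambda^-$ and $\Lambda^+$ be the products of $1+\chi_{t,j}$ over the left and the right constraints. Supports lie between their extreme pads, so $\Lambda^-$ depends only on letters at times at most $0$, and $\Lambda^+$ only on letters at times at least $n$. With $\E_0$ denoting the uniform product law,
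\begin{equation}\label{eq:expand}
\E[fg\mid\mathcal M]=\sum_{\xi}\E_0\Bigl[f\Lambda^-\,g\Lambda^+\prod_{(t,j)\in\xi}\chi_{t,j}\Bigr],
\end{equation}
where $\xi$ ranges over sets of crossing constraints.

The term $\xi=\emptyset$ equals $\E[f\mid\mathcal M]\,\E[g\mid\mathcal M]$. Every check has a pad in each zone, so left constraints have $t\le-R$ and right constraints have $t>n+R$. The first factor thus depends on seeds and labels at times at most $0$, and the second on those after $n$. They are independent, and the term has mean $\E f\,\E g$. It remains to bound the other terms.

\emph{Depth.} We give each crossing constraint $(t,j)$ a split point $s\in[0,n-1]$ and an integer \emph{depth} $d$ such that
\begin{equation}\label{eq:depth}
\gamma n\le d\le\min(|I^-|,|I^+|),
\end{equation}
where $I^\pm$ are formed from $j$ and $s-t$. Let $u\le0$ and $v\ge n$ be the consecutive points of $t+V_j$ around the gap. They come from consecutive cells $i<i'$ of the template, and $n\le v-u=(i'-i)w$.
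\begin{enumerate}
\item Suppose $u$ is the first pad. Then $\kappa^-(i)=1$, so \eqref{eq:template} forces $i'=i+1$, and both cells are in the left zone. Take $s=n-1$ and $d=n-u$. Then $t+I^-=[u,n-1]$ and $n\le d\le w\le|I^+|$.
\item Suppose $v$ is the last pad. Take $s=0$ and $d=v$. In the same way, $t+I^+=[1,v]$ and $n\le d\le w\le|I^-|$.
\item Otherwise take $s=0$ and $d=w(\min\{\kappa^-(i),\kappa^+(i')\}-1)$. Both counts are at least $2$, so $d\ge w$. Counting support points up to $u$ and from $v$ onwards gives $|I^\pm|\ge d$. If $i'=i+1$ then $n\le w\le d$, and otherwise $\gamma n\le d$ by \eqref{eq:template}.
\end{enumerate}

For every integer $z\ge1$, at most $2z$ crossing constraints have depth at most $z$. If $z<w$, only cases 1 and 2 occur. A constraint of depth $d$ then uses the bit $Y_{n-d}(-2)$ or the bit $Y_d(1)$, and no bit is used twice. If $z\ge w$, note that at most four marks lie in $(-2R,2R]$. There are thus at most $4m\le2z$ crossing constraints in all.

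\emph{One term.} Take $\xi\ne\emptyset$, and let $(t,j)$ be a deepest member, with depth $z$ and sets $I^\pm$. Average first over $Y$. For every $D$, each of $\Lambda^\pm$ is nonnegative and has $Y$-average $1$. The term in \eqref{eq:expand} therefore becomes
\[
\E_0\Bigl[F(D_{\le0})\,G(D_{\ge n})\prod_{(t',j')\in\xi}(-1)^{H_{j'}(D_{t'+U_{j'}})}\Bigr]\qquad\text{with }|F|,|G|\le1.
\]
Now fix $D$ outside $t+(I^-\cup I^+)$. Since $0\le s<n$, the factor $F$ does not involve $t+I^+$, and $G$ does not involve $t+I^-$. A mark $t'>t$ exceeds $t+R$, so its supports miss $t+I^-$. Likewise the supports of a mark $t'<t$ miss $t+I^+$. Thus all factors from other marks can be absorbed into $F$ or $G$. By \eqref{eq:good} and \eqref{eq:depth}, the term is at most $2Q^{-z/2}$ in absolute value.

At most $4^z$ sets $\xi$ have maximal depth $z$. Since $4/\sqrt Q\le\frac12$,
\[
|\mathrm{Cov}(f,g)|\le\sum_{z\ge\gamma n}2\bigl(4/\sqrt Q\bigr)^z\le4(16/Q)^{\gamma n/2}.\qedhere
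\]
\end{proof}

\subsubsection{Reduction to $N$ letters}

Choose integers $g,h\ge4$, and set
\[
\ell=g^2+g+1,\qquad Q=\lfloor N^{g(g-1)}/16\rfloor,\qquad\gamma=\frac{h-3}{h+3}.
\]
Then $Q\ge64$. Since $c<\frac12\log N$, we can take $g$ and $h$ so large that
\begin{equation}\label{eq:rate}
\tfrac\gamma2\log(Q/16)\ge c(\ell+1).
\end{equation}
Encode the $16Q$ letters of $W$ by distinct codewords of length $\ell$ over $\{0,\dots,N-1\}$. A codeword consists of $g$ zeros, then $g$ groups each formed by a $1$ and $g-1$ free symbols, and then a final $1$.

Let $\tau$ be the random set in (F1), independent of everything else. Each point of $\tau$ starts a \emph{frame} of length $\ell$ or $\ell+1$. Number the frames consecutively, and let $\iota(x)$ be the number of the frame containing $x$, with $\iota(0)=0$. Define $Z$ by writing the codeword of $W_i$ in frame $i$, followed by an extra $1$ if the frame is long. A run of $g$ zeros occurs only at the start of a frame, so complete codewords can be recognized in any stretch of $Z$. Given $\tau$, renumbering the frames does not change the law of $W$. Hence $Z$ is stationary.

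Let $F\in\sigma(Z_t,t\le0)$ and $G\in\sigma(Z_t,t\ge n)$, with $n\ge\ell+1$. Given $\tau$, these events depend on $W_{\le0}$ and $W_{\ge\iota(n)}$, and $\iota(n)\ge\lfloor n/(\ell+1)\rfloor$. By Lemma~\ref{lem:mix} and \eqref{eq:rate}, their conditional covariance is at most $e^{c(\ell+1)}e^{-cn}$ in absolute value. Moreover, $\PP(F\mid\tau)$ depends only on $\tau\cap(-\infty,0]$. By stationarity of $W$, $\PP(G\mid\tau)$ depends only on $\tau\cap[n-\ell,\infty)$. These are independent for $n\ge n_0$, where $n_0\ge\ell+1$ depends only on the law of $\tau$. Thus $Z$ satisfies $\mathrm{M}(N,c,C_0)$ with $C_0=e^{cn_0}$. This constant depends only on $N$ and $c$, and not on $K$, $w$, $\eta$ or the labels.

\subsubsection{Reading the label}

By the ergodic theorem, $\iota(x)/x$ converges almost surely to a constant $\nu>0$. Put $w=\lfloor\nu a/h\rfloor$ and $\eta=\varepsilon/15$, and use the tables of Lemma~\ref{lem:tables}. Let $\tilde O_j$ be the interval of indices of the codewords that lie wholly in $O_j$. Call $j$ \emph{chosen} if $O_j\subseteq A$. Call a placement \emph{visible} if each of its intervals lies in $\tilde O_j$ for some chosen $j$.

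The function $\Psi$ cuts $Z_A$ into its blocks and decodes the complete codewords in each. This lets it evaluate all visible placements and compare their order in time. It picks a visible match that ends first, with a fixed rule for ties, and returns the label spelled by its label checks. If there is no match or no valid label, it returns a default label.

Let $E_3$ be the event that some true placement is visible. On $E_1\cap E_2\cap E_3$ the match picked lies in $[0,t^*+2R)$, so it is true and $\Psi(Z_A)=\sigma^*$. Together with Lemma~\ref{lem:tables}, the next lemma bounds the error probability by $15\eta=\varepsilon$, which proves Proposition~\ref{prop:label}.

\begin{lemma}\label{lem:visible}
There is $K=K(h,\eta)$ such that $\PP(E_1\setminus E_3)\le3\eta$ for all sufficiently large $a$ and $\mu$.
\end{lemma}

\begin{proof}
Given $K$, fix $J$ with $2(J-1)h\ge K(\eta^{-2}+2)+1$. For fixed $i$ we have $\iota(ia)/w\to ih$ almost surely as $a\to\infty$. So for large $a$, except with probability $\eta$, the endpoints of $\tilde O_j$ are within $w/5$ of $2(j-1)hw$ and $(2j-1)hw$ for all $j\le J$. Condition on frames and seeds for which this and $E_1$ hold, and shift the cells and zones by $t^*$. We record three consequences.
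\begin{itemize}
\item The indices $j$ with $\tilde O_j$ inside the left zone form an interval $J^-$ with at least $K/(2h)-2$ elements. The same holds for the right zone and an interval $J^+$. At most $K$ indices lie between $\min J^-$ and $\max J^+$.
\item For $j$ in this range, $\tilde O_j$ contains at least $h-2$ whole cells.
\item For $j<j+e$ in this range, if $i$ is the last whole cell of $\tilde O_j$ and $i'$ is the first of $\tilde O_{j+e}$, then $i'-i\le(2e-1)h+3$.
\end{itemize}

For large $\mu$, the indicators that $1,\dots,J$ are chosen are within $\eta$ in total variation of independent fair bits. Replace them by such bits, extended to all of $\ZZ$. Call a chosen index \emph{right-good} if the successive spacings $e_1,e_2,\dots$ of the chosen indices from it onwards satisfy $2e_r-1\le r$ for all $r$. Define \emph{left-good} by reflection. A given index is right-good with probability
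\[
\tfrac12\prod_{r\ge1}\bigl(1-2^{-\lfloor(r+1)/2\rfloor}\bigr)>0 .
\]
By the ergodic theorem, the law of large numbers and a union bound, the following hold with probability tending to one as $K\to\infty$, uniformly in the positions of $J^\pm$:
\begin{enumerate}
\item[(i)] the left half of $J^-$ contains a right-good index $j^-$, and the right half of $J^+$ contains a left-good index $j^+$;
\item[(ii)] each of the other two halves contains at least $2\sqrt K$ chosen indices;
\item[(iii)] consecutive chosen indices in $[\min J^-,\max J^+]$ differ by at most $\sqrt K$.
\end{enumerate}
Fix $K$ so that this probability is at least $1-\eta$.

On this event let $P$ be the set of cells that lie wholly in $\tilde O_j$ for some chosen $j\in[j^-,j^+]$. It has at least two cells in each zone. Consecutive cells $i<i'$ of $P$ with $i'-i\ge2$ come from a spacing $e$ between chosen indices, say the $r$th after $j^-$. At least $\min(r,2\sqrt K)\ge2e-1$ chosen indices of $J^-\cap[j^-,j^+]$ precede this spacing. Therefore
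\[
\kappa^-(i)-1\ge(2e-1)(h-2)-1\ge(2e-1)(h-3)=\gamma(2e-1)(h+3)\ge\gamma(i'-i).
\]
The same argument from $j^+$ applies to $\kappa^+(i')$. So $P$ is a template, and its true placement is visible.
\end{proof}

\subsubsection{Completion of the proof, and Remark 3}\label{sec:finish}

For Theorem~\ref{thm:main}(b), apply Proposition~\ref{prop:label} to the uniform law on $q$-subsets of $[p]$, and take $S^*=\sigma^*$ and $\Sh=\Psi$. This gives \eqref{eq:agree} and $p_k\le q/p+\varepsilon$. The last inequality of the theorem follows from $\E|\Sav|\ge q\,\PP(\Sav=S^*)$. \qed

\medskip
For Remark 3, use the label $(S^*,X)$, where $X$ is uniform on $\{1/M,2/M,\dots,1\}$ and independent of $S^*$. The selector decodes a pair $(S,x)$, and returns $S$ with probability $x$ and $\emptyset$ otherwise. Let $\varepsilon\to0$ and $M\to\infty$, with $p,q,B$ fixed. In the limit $X$ is uniform on $[0,1]$ and $p_k=q/(2p)$.

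In this limit, given $k\in S^*$ and $X$, the variable $B\pisim(k)$ is $\mathrm{Binomial}(B,X^2)$. Averaged over $X$, its mass at $i$ is $(B+1)^{-1}$ times the mean of $1/(2\sqrt x)$ under the $\mathrm{Beta}(i+1,B-i+1)$ law. This is strictly decreasing in $i$, and the event $k\notin S^*$ only adds mass at $0$. Also, given $k\in S^*$, the variable $2B\piav(k)$ is uniform on $\{0,\dots,2B\}$. So the limiting ratio is
\[
\frac{\E|\Sav|}{\E|\Sh|}=2\,\frac{2B(1-\phi)+1}{2B+1}>2(1-\phi).
\]
Finally $1/p<q/(2p)<q/p$. These finitely many strict inequalities persist for small $\varepsilon$ and large $M$. \qed

\subsection{Proof of Theorem \ref{thm:lasso}}

\emph{Construction.} Put $g=\lfloor\sqrt\mu\rfloor$, $L=4ag$, $\lambda=3ag/4$ and $\zeta=q/(2pT)$. Choose $M\ge1$ with $L/\sqrt M\le\min_{n\le L}r_n$. Set $\omega_l=M^{L-l}$ if $1\le l\le L/2$ or $l=L$, and $\omega_l=0$ otherwise.

For each predictor $k$, each sign and each interval $I$, take an independent Poisson number $n^\pm_{k,I}$ of \emph{bursts}, with mean $\zeta\omega_{|I|}$. Call a burst \emph{long} if $|I|=L$. Let the $y_t$ be independent fair signs, and define
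\[
u_{t,k}=\sum_{I\ni t}(n^+_{k,I}-n^-_{k,I}),\qquad x_t=y_tu_t .
\]
The series is stationary. Since $u_t$ is symmetric and independent of $y_t$, the vector $x_t$ is independent of $y_t$. The predictors are exchangeable, and some lasso minimizer has at most $|A|\le T$ nonzero entries. This proves (ii).

\emph{Mixing.} We have $\rho(n)=0$ for $n\ge L$, so it suffices to show $\rho(1)\le L/\sqrt M$. Fix a predictor and a sign. For $1\le i,j\le L$, let $X_i$ count the bursts that start at $1-i$ and contain $0$. Let $X'_j$ count those that end at $j$ and contain $1$. Their means are $\zeta m_i$ and $\zeta m_j$, where $m_i=\sum_{l\ge i}\omega_l$. Every other burst, and every $y_t$, affects only the past or only the future. By (F2), $\rho(1)$ is at most the maximal correlation between the vectors $X$ and $X'$.

The pair $(X,X')$ is the limit in law, as $n\to\infty$, of a sum of $n$ independent pairs. Each pair is generated by at most one burst meeting $\{0,1\}$, and this burst is $I$ with probability $\zeta\omega_{|I|}/n$. The squared maximal correlation of one pair is at most
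\[
\sum_{x,x'}\frac{\PP(x,x')^2}{\PP(x)\PP(x')}-1\ \longrightarrow\ \sum_{i,j=1}^L\frac{\omega_{i+j}^2}{m_im_j}.
\]
If $\omega_{i+j}>0$ and, say, $i\le j$, then $i\le L/2$. Hence $m_i\ge\omega_i\ge M\omega_{i+j}$ and $m_j\ge\omega_{i+j}$. The limit is therefore at most $L^2/M$. Apply (F2) to the $n$ pairs and pass to the limit, first for bounded test functions. This gives $\rho(1)\le L/\sqrt M$ and proves (i).

\emph{Selection.} Let $S^*$ be the set of predictors with a long burst inside $[1,T]$. Consider three events.
\begin{enumerate}
\item Among any $2g-1$ consecutive odd blocks, more than $3g/4$ lie in $A$. Among any $g+1$, fewer than $3g/4$ do. By Hoeffding's inequality for sampling without replacement, this fails with probability at most $2\mu e^{-\Omega(g)}$.
\item The long bursts that meet $[1,T]$ are disjoint and lie inside $[1,T]$. Long bursts start at total rate $q/T$, so this fails with probability $O((q+q^2)L/T)$, where $L/T\le2/\sqrt\mu$.
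\item No predictor has two bursts that meet $[1,T]$. For fixed $T$ and $M$ this fails with probability $O(1/p)$.
\end{enumerate}
The number of long bursts inside $[1,T]$ is Poisson with mean $q(T-L+1)/T$, and on the third event it equals $|S^*|$. Take first $\mu_0$ and then $p$ large. Then the claim about $|S^*|$ holds, and all three events occur with probability at least $1-\varepsilon$.

Work on these events. Each $k\in S^*$ has one burst $I_k$ meeting $[1,T]$, with sign $s_k$. It contains at least $2g-1$ whole odd blocks, so $|I_k\cap A|>\lambda$. Any other predictor has at most one such burst $I$. It has length at most $L/2$ and meets at most $g+1$ odd blocks, so $|I\cap A|<\lambda$.

Since $y_t^2=1$, the lasso objective is $\frac12\sum_{t\in A}(1-u_t^\top b)^2+\lambda\|b\|_1$. Put
\[
b_k=s_k\Bigl(1-\frac{\lambda}{|I_k\cap A|}\Bigr)\quad(k\in S^*),\qquad b_k=0\quad(k\notin S^*).
\]
All residuals $1-u_t^\top b$ lie in $[0,1]$. Their inner product with the column $(u_{t,k})_{t\in A}$ equals $s_k\lambda$ for $k\in S^*$, and has absolute value less than $\lambda$ for $k\notin S^*$. These are the optimality conditions, with strict inequality off $S^*$. The columns in $S^*$ are nonzero and orthogonal, so $b$ is the unique minimizer. Hence $\Sh=S^*$, which proves (iii). \qed

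\end{document}
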